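# How long can a flow be? Stable noise in the spectrum of pathwise block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many blocks a directed stochastic block model with a pathwise structure can have before the leading eigenvalues and eigenvectors of its adjacency matrix stop following those of its expectation. With $n$ nodes and constant mean degree, the answer is $n^{(1-1/\alpha)/2}$ for an explicit $\alpha\in(1,2]$. At this size, the leading eigenvalues and eigenvector profiles converge to those of a Schrödinger operator with a random potential. When $\alpha=2$, the potential is Gaussian white noise. When the graph is sparse and the flow is strong, it is an $\alpha$-stable noise with $\alpha<2$, although the matrix has independent zero-one entries. In that regime the outliers of shorter paths also have stable fluctuations.

## 1 Introduction

Coste and Stephan (2021) showed that a sparse directed network can be clustered with the eigenvectors of its raw adjacency matrix. Their main example models flow data: the blocks lie along a path, and edges tend to point downstream. In this example the Perron eigenvector already carries information on the blocks, under a condition on the degrees that does not deteriorate as blocks are added. This raises a question: *how long a path can the leading eigenvectors resolve?*

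There is a natural guess. With $r$ blocks, the top eigenvalues of the expected matrix are spaced by $r^{-2}$. Outliers usually fluctuate on the scale $n^{-1/2}$, so the limit should be $r\approx n^{1/4}$. We prove that this guess is right in one part of the parameter space and wrong in another. There, a few paths of logarithmic length that run against the flow dominate all other randomness.

**Outliers of directed networks: overview and related work.** The Master Theorem of Coste and Stephan (2021) builds on the trace method of Massoulié (2014) and Bordenave et al. (2018). It treats expectations with low rank, separated eigenvalues and delocalized eigenvectors. A long path has none of these properties. In their conclusion, Coste and Stephan conjecture Gaussian eigenvalue fluctuations. Hazra and Passuello (2026) prove such fluctuations for finite rank and degrees above a power of $\log n$. They list both bounded degree and growing rank as open.

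On the Hermitian side, the closest result is the recent preprint arXiv:2612.22704. It shows that the top eigenpairs of band random graphs with bandwidth of order $n^{3/5}$ converge to those of a Schrödinger operator with white noise potential. That operator was studied by Fukushima and Nakao (1977) and Dumaz and Labbé (2020), among others. Our case $\alpha=2$ is a directed, bounded-degree counterpart of this limit.

Our main interest is the case $\alpha<2$, which is caused by the asymmetry and which, to our knowledge, is new. The index $\alpha$ is then the known tail exponent of a branching random walk martingale (Guivarc'h, 1990; Liu, 2000). A comparable change from Gaussian to stable noise occurs in semi-pushed fronts (Birzu et al., 2018; Tourniaire, 2024).

**Definition 1.** Fix $a\ge b>0$ and $c>0$. Split $n=rm$ nodes into $r$ blocks of size $m$, and let $\sigma(x)\in[r]$ be the block of $x$. Let $M$ be the $r\times r$ tridiagonal matrix with
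$$M_{i,i+1}=a,\qquad M_{i,i}=c,\qquad M_{i,i-1}=b.$$
The graph $G$ contains each edge $(x,y)$, loops included, independently with probability $M_{\sigma(x),\sigma(y)}/m$. Its adjacency matrix is $A$.

**Contributions.** We determine the critical number of blocks and the scaling limit at criticality. Below the critical size, we identify the fluctuations of the outliers. Above it, we show that the Perron eigenvalue leaves the spectrum of $\mathbf E[A]$ by many eigenvalue spacings. The main tool is a lift of $A$ with the same nonzero spectrum, on which second moment estimates remain effective when $\alpha<2$.

**Notations.** We write $|f|_p$ for vector norms, $\langle g,f\rangle=\sum_i\bar g(i)f(i)$, and $\|\cdot\|_F$ for the Frobenius norm. A vector $f\in\mathbb C^r$ is identified with the piecewise linear function on $[0,1]$ that equals $f(i)$ at $i/(r+1)$ and vanishes at $0$ and $1$. For functions, $\|\cdot\|$ is the norm of $L^2[0,1]$. Convergence in law is denoted by $\Rightarrow$, and "w.h.p." means with probability tending to one.

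## 2 The main theorem

Set
$$d=a+b+c,\qquad \nu=c+2\sqrt{ab},\qquad \beta=\tfrac12\log(a/b),\qquad h=\sqrt{ab}/\nu .$$
Away from the two end blocks, $d$ is the mean degree. Apart from zeros, the eigenvalues of $\mathbf E[A]$ and their right eigenvectors are
$$\mu_k=c+2\sqrt{ab}\cos\frac{k\pi}{r+1},\qquad x\mapsto e^{-\beta\sigma(x)}\sin\frac{k\pi\sigma(x)}{r+1}.$$
We make two assumptions:

1. $\nu>1$, and $r,m\to\infty$.
2. Either $\nu^2>d$, or $\nu^2<d$ and $\beta/\log\nu$ is irrational.

The strictly convex function
$$\Lambda(t)=\nu^{-t}\big(ae^{-\beta t}+c+be^{\beta t}\big)$$
satisfies $\Lambda(1)=1$, $\Lambda'(1)=-\log\nu<0$ and $\Lambda(2)=d/\nu^2$.

**Definition 2.** The **index** $\alpha$ and the **noise** $L=(L(t))_{0\le t\le1}$ are as follows.

- If $\nu^2>d$, then $\alpha=2$ and $L$ is a Brownian motion with variance $d/(\nu^2-d)$ at time $1$.
- If $\nu^2<d$, then $\alpha$ is the root of $\Lambda(\alpha)=1$ in $(1,2)$. The process $L$ is the centered $\alpha$-stable Lévy process with Lévy measure $C_*y^{-1-\alpha}\mathbf 1_{y>0}\,dy$. The constant $C_*\in(0,\infty)$ is given in (21).

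We put $\varepsilon=n^{1/\alpha-1}$ and $r_*=\varepsilon^{-1/2}=n^{(1-1/\alpha)/2}$.

For $\tau\ge0$, let
$$H_\tau=-\frac{d^2}{dt^2}-\frac{\tau}{h}L'$$
on $[0,1]$, with Dirichlet boundary conditions. It is defined by the form $\int\bar g'f'+\frac\tau h\int L\,(\bar gf)'$ on $H^1_0(0,1)$. For any real $L\in L^2$, this gives a self-adjoint operator, bounded below, with simple discrete spectrum (Savchuk and Shkalikov, 1999). Let $E_1<E_2<\cdots$ be its eigenvalues and $\psi_1,\psi_2,\dots$ its normalized eigenfunctions.

Order the eigenvalues $\lambda_1,\lambda_2,\dots$ of $A$ by decreasing modulus, with right eigenvectors $u_1,u_2,\dots$. The **profile** of $u_k$ is the vector
$$f_k(i)\propto e^{\beta i}\sum_{\sigma(x)=i}u_k(x),\qquad \|f_k\|=1.$$

**Theorem 3 (Main theorem).** *Suppose that $(r/r_*)^2\to\tau\in[0,\infty)$, and fix $k$. Then w.h.p. $\lambda_1,\dots,\lambda_k$ are real and simple, and*
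$$\left(\frac{r^2(\nu-\lambda_j)}{\sqrt{ab}},\ f_j\right)_{j\le k}\ \Rightarrow\ (E_j,\psi_j)_{j\le k}.$$
*The profiles converge in the uniform topology, up to sign.*

For $\tau=0$, the profiles are the sine waves of $\mathbf E[A]$. For $\tau>0$, the function $\psi_j$ is almost surely not a sine wave, since that would force $L$ to be affine on an interval.

Here is the intuition behind $\alpha$. Conjugating by $e^{\beta\sigma}$, the imaginary gauge transformation of Hatano and Nelson (1996), makes $\mathbf E[A]$ symmetric. After division by $\nu$, a path of length $k$ that ends $s$ blocks upstream of its start receives the weight $e^{\beta s}\nu^{-k}$. When $\nu^2<d$, about $ny^{-\alpha}$ paths have weight above $y$. The heaviest ones have weight of order $n^{1/\alpha}\gg\sqrt n$, and each of them shifts the top eigenvalues by about $n^{1/\alpha}/n$.

**Remark 4 (Comments on the hypotheses).** Two thresholds appear in Coste and Stephan (2021). Their Master Theorem uses the operator norm of $\mathbf E[A\odot A]$, which tends to $d$ here, and so asks for $\nu^2>d$. Its block model version uses the spectral radius, and asks only for $\nu>1$. The stable regime is exactly the region between these two conditions.

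The irrationality condition excludes a null set of parameters. It is used only to apply the renewal theorem.

## 3 Short paths and long paths

### 3.1 On both sides of the critical size

**Theorem 5.** *Suppose that $r\ge n^\delta$ for some $\delta>0$ and that $r/r_*\to0$. Then, jointly for finitely many $k$,*
$$n^{1-1/\alpha}(\lambda_k-\mu_k)\ \Rightarrow\ 2\nu\int_0^1\sin^2(k\pi t)\,dL(t).$$

Thus, when $\nu^2<d$, Gaussian fluctuations fail as soon as the rank is an arbitrarily small power of $n$. This does not contradict the conjecture for bounded rank.

**Theorem 6.** *If $r/r_*\to\infty$, then $r^2(\lambda_1-\nu)\to+\infty$ in probability.*

Every eigenvalue of $\mathbf E[A]$ is smaller than $\nu$, and the top ones are spaced by order $r^{-2}$. Theorems 3 and 6 therefore show that $r_*$ is the exact order at which the two spectra separate.

### 3.2 The pathwise SBM: explicit thresholds

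The model of Coste and Stephan has $a=s\eta/r$, $b=s(1-\eta)/r$ and $c=s/(2r)$. We keep $d=3s/(2r)$ fixed. With $\theta=2\sqrt{\eta(1-\eta)}$, one finds $\nu=d(1+2\theta)/3$, so the stable regime is
$$\frac{3}{1+2\theta}<d<\left(\frac{3}{1+2\theta}\right)^2 .$$
This interval is nonempty for every $\eta\in(1/2,1)$. As $d$ crosses it, the exponent of $r_*$ takes every value in $(0,1/4)$. For example, $d=2$ and $\eta=0.95$ give $\alpha\approx1.445$ and $r_*\approx n^{0.154}$.

## 4 Conclusion and future prospects

We found the number of blocks at which the top of the spectrum of a flow network becomes random, and we described its limit. The result has three limitations. We do not treat the boundary $\nu^2=d$, nor rational values of $\beta/\log\nu$ in the stable regime. Eigenvectors are described through their block averages only. For $r\gg r_*$ we expect localized profiles, but we prove only the statement on $\lambda_1$.

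It would also be interesting to locate the onset of stable fluctuations. The length of the heavy paths suggests that it occurs for $r$ of order $\log n$.

## A The structure of the proof

Except in the proof of Theorem 6, we assume $r=O(r_*)$. Then $r\varepsilon$ and $r^{3/2}\varepsilon$ are bounded by negative powers of $n$. We write $X\preceq Y$ if, for every $\delta>0$, $|X|\le n^\delta Y$ w.h.p.

### A.1 Warmup: words, weights and types

**The gauge.** Put
$$w(x,y)=\nu^{-1}e^{\beta(\sigma(x)-\sigma(y))},\qquad B_{xy}=w(x,y)A_{xy}.$$
The matrix $B$ is similar to $A/\nu$, with eigenvectors $e^{\beta\sigma}u_k$. We have $\mathbf E[B_{xy}]=J_{\sigma(x),\sigma(y)}/m$, where $J$ is symmetric and tridiagonal, with $J_{ii}=1-2h$ and $J_{i,i\pm1}=h<1/2$. Hence
$$\langle g,(I-J)f\rangle=\frac h{r+1}\int\bar g'f'.\tag{1}$$
We write $\underline A=A-\mathbf E[A]$ and $\underline B=B-\mathbf E[B]$.

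**Words.** A *word* of length $k\ge0$ is a sequence $\omega=(i_0,\dots,i_k)$ in $[r]$ with $|i_t-i_{t-1}|\le1$. Subwords are always made of consecutive letters. Set
$$p(\omega)=\prod_tJ_{i_{t-1}i_t},\quad w(\omega)=\nu^{-k}e^{\beta(i_0-i_k)},\quad \tilde w=n^{-1/\alpha}w,\quad \rho(\omega)=\frac{p(\omega)w(\omega)^{\alpha-1}}r .$$
A *walk* is a sequence of nodes whose blocks form a word; it need not lie in $G$. A *path* is a walk with distinct nodes. Functions of words are also applied to walks. Closed walks of positive length have weight less than $1$, so erasing loops can only increase the weight.

Let $\mathsf s$ equal $\pm1$ with probability $h$ each, and $0$ otherwise, and let $\mathsf w=e^{\beta\mathsf s}/\nu$. Under $p$, the step weights are independent copies $\mathsf w_i$ of $\mathsf w$, with killing upon leaving $[r]$. Note that $\mathbf E[\mathsf w^{t-1}]=\Lambda(t)$.

Fix $\zeta\in(0,1)$ so small that $\vartheta^2:=\nu^{-\zeta}\cosh(\zeta\beta)<1$. Then $\mathbf E[\mathsf w^\zeta]\le\vartheta^2$ and $\mathbf E[\mathsf w^{\alpha-1}]\le1$. Markov's inequality and the supermartingale maximal inequality give
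$$\mathbf P(\mathsf w_1\cdots\mathsf w_k>y)\le y^{-\zeta}\vartheta^{2k},\qquad \mathbf P\big(\sup_k\mathsf w_1\cdots\mathsf w_k>y\big)\le y^{1-\alpha}.\tag{2}$$

If $\alpha=2$, the words of length $k$ have $\rho$-mass at most $\Lambda(2)^k$. If $\alpha<2$, the law of $\mathsf w$ biased by $\mathsf w^{\alpha-1}$ is a probability, called the *tilted law*. Under it, $\log\mathsf w$ has mean $\mathfrak m=\Lambda'(\alpha)>0$, so the associated renewal measure is bounded on intervals of fixed length. In both cases,
$$\sup_{y>0}\rho\{y\le\tilde w\le2y\}\le C.\tag{3}$$
Counting the choices of nodes gives
$$\mathbf E\,\#\{\text{paths of }G\text{ with word }\omega\}\le mp(\omega)/w(\omega)=\rho(\omega)\tilde w(\omega)^{-\alpha}.\tag{4}$$
This is an asymptotic equality, uniformly over lengths $O(\log n)$.

**Cutoffs.** Let $T=n^{1/\alpha}\log n$, so that
$$T/m=r\varepsilon\log n,\qquad T^{1-\alpha}=o(\varepsilon).$$
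Let $\ell_0=\lfloor\sqrt{\log n}\rfloor$ and $\ell=\lceil C_0\log n\rceil$. We take $C_0$ so large that $\vartheta^\ell\le n^{-20}$, and also $C_0\ge2/\mathfrak m$ if $\alpha<2$.

A word is *light* if all its subwords have weight at most $T$. A *tangle* is a walk of length at most $\ell_0$ with more distinct edges than distinct nodes.

**Types.** Let $\mathrm{pre}(\omega)$ and $\mathrm{suf}(\omega)$ be the largest weights of a prefix and of a suffix, length $0$ included. The *type* $\mathfrak t$ of a light word records its first letter $\mathfrak t_-$, its last letter $\mathfrak t_+$, its length, and these two numbers.

There are $\ell^{O(1)}$ types with given first letter and length at most $\ell$. The types of two light words determine whether their concatenation is light and, if it is, its type. A type is *central* if $4\ell\le\mathfrak t_-\le r-4\ell$ and $\mathrm{pre},\mathrm{suf}\le T/\sqrt{\log n}$.

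**The discrete noise.** For a walk $\gamma=(\gamma_0,\dots,\gamma_k)$ and a function $\varphi$ of words, set
$$X(\gamma)=\mathbf 1\{\text{no subwalk of }\gamma\text{ is a tangle contained in }G\}\prod_t\underline B_{\gamma_{t-1}\gamma_t},$$
$$L_n[\varphi](t)=n^{-1/\alpha}\sum_{\gamma:\ \sigma(\gamma_0)\le(r+1)t}\varphi(\gamma)X(\gamma).$$
The sum runs over light walks with length in $[1,\ell]$.

### A.2 Two propositions

Let $\delta_n=\max(1/r,1/\log n)$ and $\mathbb D=\{|z|\le1+2\delta_n\}$. On this disc, $|z|^\ell\le n^{o(1)}$.

**Proposition 7 (Reduction to the blocks).** *W.h.p. there is an analytic $r\times r$ matrix function $V$ on $\mathbb D$ with the following properties.*

1. *The functions $\det(I-zB)$ and $\det(I-zJ-V(z))$ have the same zeros in $\mathbb D$, with multiplicities.*
2. *If $z$ is a simple zero, the block averages of the corresponding eigenvector of $B$ form a nonzero vector in the kernel of $I-zJ-V(z)$.*
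3. *$\sup_{\mathbb D}\|V(z)\|_F\preceq r\varepsilon$.*
4. *If $r\ge n^\delta$, then, uniformly in $f$ and $g$,*
$$\langle g,V(1)f\rangle=-r\varepsilon\left(\int L_n[\varphi_n]\,(\bar gf)'+o(1)\|f'\|\|g'\|\right).$$
*Here the $\varphi_n$ are deterministic, real, uniformly bounded functions of the type, and $\varphi_n\to1$ uniformly on central types.*

**Proposition 8 (Convergence of the noise).** *If $r\ge n^\delta$ and the $\varphi_n$ are as above, then $L_n[\varphi_n]\Rightarrow L$ in $L^2[0,1]$.*

They are proved in Appendices C and D, using the estimates of Appendix B.

### A.3 From the propositions to the theorems

As in Ramírez et al. (2011), the convergence of the integrated potential drives the convergence of the spectrum.

**Proof of Theorem 3.** We first claim that
$$\frac{r+1}h\langle g,V(1)f\rangle=-\int Y_n\,(\bar gf)'+o(1)\|f'\|\|g'\|,\qquad Y_n\Rightarrow\frac\tau hL\ \text{ in }L^2.\tag{5}$$
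It suffices to argue along subsequences. If $r\ge\varepsilon^{-1/4}$, the claim follows from the two propositions. Otherwise $\tau=0$, and by item 3 the left side is $\preceq r^3\varepsilon\|f'\|\|g'\|$, so we take $Y_n=0$.

Item 3 and Cauchy's estimate also give, for $|z|\le1+\delta_n$,
$$\|V(z)-V(1)\|_F\preceq r\varepsilon|z-1|.\tag{6}$$
By Skorokhod's representation we may assume that $Y_n$ and the error terms converge almost surely. The rest of the argument is deterministic.

*Confinement.* Let $z$ be a zero with $|z|\le1+C/r^2$, and let $f$ be a null vector with $|f|_2=1$. Put $e=\langle f,(I-J)f\rangle\in[0,4h]$ and $v=\langle f,V(z)f\rangle$. Then
$$z(1-e)=1-v,\qquad v=o(1).$$
Since $4h<2$, this forces $e=o(1)$. It follows that
$$e\le|v|+C/r^2,\qquad |z-1|\le2(e+|v|).$$
On the other hand, combine (1), (5) and (6) with $\|f\|_\infty^2\le2\|f\|\|f'\|$ and Young's inequality. This gives
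$$|v|\le e/8+C'/r^2+o(|z-1|).$$
Together, these three inequalities yield $|z-1|=O(r^{-2})$.

*Convergence.* Write $z=1+hE/(r+1)^2$. Locally uniformly in $E\in\mathbb C$,
$$\frac{r+1}h\langle g,(I-zJ-V(z))f\rangle=\int\bar g'f'+\frac\tau h\int L(\bar gf)'-E\int\bar gf+o(1)\|f'\|\|g'\|.\tag{7}$$
Equip $H^1_0$ with the inner product $\int\bar g'f'$. The limiting form is represented by $I-\mathcal K(E)$. The operator $\mathcal K(E)$ is compact, because $H_0^1$ embeds compactly in $C[0,1]$.

On the piecewise linear functions, represent the left side of (7) by $I-\mathcal K_n(E)$, and extend $\mathcal K_n$ by zero on the orthogonal complement. The projections onto these subspaces converge strongly to $I$. Hence $\mathcal K_n\to\mathcal K$ in operator norm, locally uniformly in $E$.

We use the Rouché theorem of Gohberg and Sigal (1971). It says that, under such convergence of analytic compact families, $I-\mathcal K_n$ and $I-\mathcal K$ eventually have the same number of characteristic values, with multiplicity, in any disc on whose boundary $I-\mathcal K$ is invertible.

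The characteristic values of $I-\mathcal K$ are the $E_j$. They have multiplicity one, since $H_\tau$ is self-adjoint with simple spectrum. Therefore exactly one zero converges to each $E_j$, and it is real because $A$ is real. By confinement, the first $k$ of these zeros give the $k$ eigenvalues $\lambda=\nu/z$ of largest modulus.

Finally, a null vector normalized in $H^1_0$ satisfies $f=\mathcal K_n(E)f$. By compactness it converges in $H_0^1$, up to sign, to a nonzero multiple of $\psi_j$. Item 2 identifies it with the profile. ∎

**Proof of Theorem 5.** Let $g(i)=\sqrt2\sin(k\pi i/(r+1))$, so that $Jg=(\mu_k/\nu)g$. The preceding proof gives $f_k\to\sqrt2\sin(k\pi t)$ in $H^1_0$ and $z=\nu/\lambda_k=1+O(r^{-2})$. Pairing the kernel equation with $g$ gives
$$(1-\mu_k/\lambda_k)\langle g,f_k\rangle=\langle g,V(z)f_k\rangle .$$
Here $\langle g,f_k\rangle\sim r$. By (6), replacing $V(z)$ with $V(1)$ causes an error $\preceq\varepsilon$, which is $o(r\varepsilon)$. Item 4, Proposition 8 and an integration by parts conclude. ∎

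**Proof of Theorem 6.** Let $r_0=\lfloor m^{(\alpha-1)/(\alpha+1)}\rfloor$. The model with $r_0$ blocks of size $m$ has $\tau=1$, and the hypothesis means that $r/r_0\to\infty$. For $\tau=1$, the variational principle gives
$$E_1\le\pi^2-\frac2h\int\sin^2(\pi t)\,dL(t).$$
The law of the integral is unbounded above, so $\mathbf P(E_1<-1)>0$.

The matrix $A$ has $\lfloor r/r_0\rfloor$ independent principal submatrices made of $r_0$ consecutive blocks. By Theorem 3, w.h.p. one of them has spectral radius at least $\nu+\sqrt{ab}/r_0^2$. Since $A$ is nonnegative, $\lambda_1$ is at least as large. ∎

## B The trace method on light walks

### B.1 A good event

**Lemma 9.** *W.h.p. every walk of $G$ is light and $G$ contains no tangle.*

*Proof.* If $G$ has a walk of weight above $T$, it has such a path. By (3) and (4), the expected number of these paths is $O((\log n)^{-\alpha})$.

There are $n^{o(1)}$ tangles up to renaming the nodes. One with $v$ nodes and $e>v$ edges has at most $n(3m)^{v-1}(d/m)^e\preceq r/m$ expected copies. Finally, $r/m=O(n^{-1/\alpha})$. ∎

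We call this the *good event*.

### B.2 Moment bounds

For $j\in\{1,2\}$, consider $j$-tuples of light walks, with lengths in $[1,\ell]$ and prescribed starting blocks. Let $U$ be the union of the walks, with $v$ nodes and $e$ edges. Put $\kappa=e-v+j\ge0$.

**Lemma 10.** *The following hold uniformly in the starting blocks.*

*(a) For $\kappa_0\in\{1,2\}$,*
$$m^{-j}\sum_{\kappa\ge\kappa_0}\Big|\mathbf E\prod_{i\le j}X(\gamma^i)\Big|\preceq\varepsilon(r\varepsilon)^{\kappa_0}.$$
*Terms with $\kappa=0$ vanish. For $j=2$, terms with $\kappa=1$ vanish unless $\gamma^1=\gamma^2$ is a path.*

*(b) Summing over pairs of walks of the same length $k$, we have $m^{-2}\sum|\mathbf E[X(\gamma^1)X(\gamma^2)]|\preceq\vartheta^{2k}$, uniformly in $k\le\ell$.*

*(c) Summing over single walks that are not paths, we have $m^{-1}\sum w(\gamma)\mathbf P(\gamma\subset G,\text{ good event})\preceq r\varepsilon^2$.*

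The counting is in the style of Bordenave et al. (2018). As in Fan and Montanari (2017), we keep the tangle indicator inside the expectation. Degrees, cycles and forests in $U$ refer to its underlying undirected multigraph.

*Proof.* **Step 1: returns.** Traverse the walks in order. A step is *fresh* if its edge has not been used before. A *return* is a fresh step to a visited node, or the start of $\gamma^2$ at a visited node. Counting nodes shows that there are exactly $\kappa$ returns.

Each maximal run of non-fresh steps within a walk immediately follows a return, so there are at most $\kappa$ such runs. Moreover, $U$ is built by successively adding at most $\kappa+j$ segments with new interior nodes. It therefore has $\ell^{O(\kappa+1)}$ possible shapes.

**Step 2: edges used once.** Suppose that an edge is used only once and lies in no subwalk that is a tangle. The indicators do not depend on this edge, so the expectation vanishes. In particular, a tree component of $U$ must be covered twice, which proves the vanishing statements in (a).

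The graph $U$ has at most $2j$ leaves. Hence $\sum_x(\deg x-2)_+\le2\kappa$, and the nodes of degree at least $3$ have total degree at most $6\kappa$. Every tangle contains such a node. In a nonzero term, therefore, at most $6\kappa\ell_0$ edges are used once.

**Step 3: counting patterns.** Decompose the expectation according to the set $U'$ of edges of $U$ present in $G$. Let $\kappa'$ be the number of non-fresh steps along absent edges. We have $|\underline A_{xy}|\le1$ on present edges and $|\underline A_{xy}|=\mathbf E[A_{xy}]\le d/m$ on absent ones. So $U'$ contributes at most
$$(d/m)^{\kappa'}\prod_iw(\gamma^i)\prod_{(x,y)\in U}\mathbf E[A_{xy}].\tag{8}$$
It contributes nothing if some subwalk within $U'$ is a tangle.

A *pattern* is a tuple together with $U'$, up to renaming the nodes. We claim that at most $n^{o(1)(\kappa+\kappa')}$ patterns with given $\kappa\ge1$ and $\kappa'$ contribute. There are $\ell^{O(\ell)}=n^{O(\log\log n)}$ patterns in all, so we may assume $\kappa+\kappa'\le(\log\log n)^2$.

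By Step 2, at most $2\kappa'+6\kappa\ell_0$ steps use absent edges. Cut the walks into these single steps and into pieces of length at most $\ell_0$ lying in $U'$. This produces $O(\sqrt{\log n}(\log\log n)^2)$ pieces.

No piece is a tangle, so each contains at most one cycle. It is then determined by its starting point and its edge multiplicities. These multiplicities form a flow, which is determined by the two endpoints and by its values on the at most $\kappa$ edges outside a spanning forest of $U$. Each piece thus has $\ell^{O(\kappa+1)}$ descriptions. The total count is $n^{o(1)}$, which proves the claim.

**Step 4: summing over blocks.** Fix a pattern. An assignment of blocks to its nodes is determined by the increments $\mathsf s_f=\sigma(x)-\sigma(y)$ along the edges $f=(x,y)$ of $U$. Each assignment corresponds to at most $m^v$ tuples.

Let $Y$ be the product of the weights of the non-fresh steps. The weights of the fresh steps turn the entries of $M$ in (8) into entries of $J$. After division by $m^j$, the pattern contributes at most
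$$m^{-\kappa}(d/m)^{\kappa'}\,\mathbf E[Y;\text{ admissible}].\tag{9}$$
Here the $\mathsf s_f$ are independent copies of $\mathsf s$. They are *admissible* if they come from a block assignment in which the walks are light.

For admissible increments, each run of non-fresh steps has weight at most $T$. Let $\pi$ be the loop erasure of the first run, taken trivial if there is no run. That run has weight at most $\min(T,w(\pi))\le T^{2-\alpha}w(\pi)^{\alpha-1}$. The edges of $\pi$ are distinct and $\Lambda(\alpha)\le1$, so
$$\mathbf E[Y;\text{ admissible}]\le T^{\kappa}T^{1-\alpha}.$$
Since $T/m$ is polynomially small, summing (9) over patterns proves (a). The same computation with $U'=U$ proves (c). Step 2 is not needed there, because no edge is absent.

For (b), note that a walk has the same displacement as its loop erasure. For admissible increments it follows that
$$Y=\nu^{e-2k}\exp\Big(\beta\sum_f\epsilon_f\mathsf s_f\Big),$$
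where $\epsilon_f+1\in\{0,1,2\}$ counts the loop erasures of $\gamma^1,\gamma^2$ that contain $f$. Also $Y\le T^\kappa Y^\zeta$, and $e\le k+3\kappa\ell_0$ by Step 2. Therefore
$$\mathbf E[Y;\text{ admissible}]\le T^\kappa\nu^{\zeta(e-2k)}\cosh(\zeta\beta)^e\le T^\kappa C^{\kappa\ell_0}\vartheta^{2k}.$$
Summing (9) proves (b). ∎

### B.3 Consequences

For types with length in $[1,\ell]$, put
$$S(\mathfrak t)=\frac1m\sum_{\gamma\text{ of type }\mathfrak t}X(\gamma),\qquad s(i)=\sum_{\mathfrak t_-=i}|S(\mathfrak t)|.$$
Lemma 10(a) gives $\mathbf E[s(i)^2]\preceq r\varepsilon^2$. Hence
$$|s|_\infty\le|s|_2\preceq r\varepsilon,\qquad |s|_1\preceq r^{3/2}\varepsilon.\tag{10}$$

For bounded deterministic $\varphi$ we also have, uniformly in $t$,
$$\mathbf E\big[L_n[\varphi](t)^2\big]\le\sum_\omega\rho(\omega)\tilde w(\omega)^{2-\alpha}\varphi(\omega)^2+o(1).\tag{11}$$
To see this, write $n^{-1/\alpha}=(r\varepsilon m)^{-1}$ and expand the square. Pairs of identical paths give the main term, by (4). Other pairs starting within $2\ell$ blocks of each other contribute $\preceq r\varepsilon$, by (a) with $\kappa_0=2$. The remaining pairs are independent and contribute $\preceq(r\varepsilon)^2$, by (a) with $j=1$.

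The same argument shows that the part of $L_n[\varphi](t)$ coming from walks that are not paths has second moment $o(1)$.

## C Proof of the reduction

We work on the good event. In this appendix, $\|\cdot\|_{\rm row}$ denotes the largest absolute row sum.

### C.1 A lift that remembers the weight

A *state* is a pair $(i,q)$, where $q\in[1,T]$ is the weight of some word ending at $i$. There are finitely many states. On the pairs $(x,q)$ such that $(\sigma(x),q)$ is a state, define
$$\hat B_{(x,q),(y,q')}=B_{xy}\,\mathbf 1\{q'=\max(1,q\,w(x,y))\}.$$
This is Lindley's recursion in multiplicative form, killed above $T$. Define the lift $\mathcal C$ of $\underline B$, and the lift $\hat J$ of $J$ to the states, in the same way.

Starting from $q$, a word $\omega$ survives if and only if it is light and $q\,\mathrm{pre}(\omega)\le T$. It then leads to
$$\omega\cdot q=\max(q\,w(\omega),\mathrm{suf}(\omega)),$$
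which depends on $\omega$ only through its type.

**Lemma 11.** *We have $\det(I-z\hat B)=\det(I-zB)$. If $\hat BF=\lambda F$ with $\lambda\ne0$, then $f=F(\cdot,1)$ satisfies $Bf=\lambda f$.*

*Proof.* Let $\gamma$ be a closed walk of $G$. Since $w(\gamma)<1$, the map $q\mapsto\gamma\cdot q$ has the unique fixed point $\mathrm{suf}(\gamma)$. The walk survives from this point, because $\gamma\gamma$ is light. So $\gamma$ has exactly one closed lift, and $\operatorname{tr}\hat B^k=\operatorname{tr}B^k$ for all $k\ge1$.

For the second claim, let $(x,y)$ be an edge of $G$ and let $q\in\{1,\max(1,w(x,y))\}$. No walk of $G$ from $(y,q)$ is killed, so
$$F(y,q)=\lambda^{-k}\sum_\gamma w(\gamma)F(\gamma_k,\gamma\cdot q),$$
where the sum is over walks of $G$ of length $k$ from $y$. For large $k$ we have $q\,w(\gamma)\le Te^{\beta r}\nu^{-k}<1$, so the right side does not depend on $q$. The equation for $F$ at $(x,1)$ now reads $(Bf)(x)=\lambda f(x)$. ∎

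### C.2 Elimination

Powers of $\mathcal C$ involve only light walks. For $1\le k\le\ell$,
$$\|\mathcal C^k\|_{\rm row}\le\sum_{x,y,\mathfrak t}\Big|\sum_\gamma X(\gamma)\Big|,$$
where $\mathfrak t$ has length $k$ and $\gamma$ runs over walks of type $\mathfrak t$ from $x$ to $y$. By Lemma 10(b), the right side has mean $\preceq n^3\vartheta^k$. So w.h.p. $\|\mathcal C^k\|_{\rm row}\le n^4\vartheta^k$ for all $k\le\ell$. Submultiplicativity then gives $\|\mathcal C^k\|_{\rm row}\le n^4\vartheta^{k/2}$ for all $k$.

Let $\mathsf E$ extend a function of $(i,q)$ to a function of $(x,q)$, and let $\mathsf A$ average over each block. Then $\hat B=\mathcal C+\mathsf E\hat J\mathsf A$ and $\mathsf A\mathsf E=I$. On $\mathbb D$, define $\mathcal S$ by
$$I+\mathcal S(z)=\mathsf A(I-z\mathcal C)^{-1}\mathsf E .$$
In its power series, the terms with $k>\ell$ have total norm $O(n^{-5})$. In the other terms, a type $\mathfrak t$ of length $k$ contributes $z^kS(\mathfrak t)$ to each transition $(\mathfrak t_-,q)\to(\mathfrak t_+,\mathfrak t\cdot q)$ that survives. Thus
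$$\text{row }(i,q)\text{ of }\mathcal S(z)\text{ has absolute sum at most }n^{o(1)}s(i)+O(n^{-5}).\tag{12}$$

Next, write $\hat J=\hat J_++\hat J_1\mathsf R$. Here $\hat J_+$ contains the transitions to $q'>1$, $\hat J_1$ those to $q'=1$, and $\mathsf R$ restricts a function to $q=1$. By (2),
$$\|\hat J_+^k\|_{\rm row}\le\min(1,T^\zeta\vartheta^{2k}).\tag{13}$$
So $\Gamma=(I-z\hat J_+)^{-1}$ has norm $\preceq1$. By (10) and (12), the matrix
$$Z=\big(I-z(I+\mathcal S)\hat J_+\big)^{-1}(I+\mathcal S)$$
exists on $\mathbb D$, and $\|Z-\Gamma\|_{\rm row}\preceq r\varepsilon$. Its definition gives $Z=\Gamma+\Gamma\mathcal S(I+z\hat J_+Z)$, that is,
$$Z=\Gamma+\Gamma\mathcal S\Gamma+z\Gamma\mathcal S\hat J_+(Z-\Gamma).\tag{14}$$

Put $\mathcal F=z\mathsf RZ\hat J_1$, an $r\times r$ matrix. Two applications of Sylvester's identity give
$$\det(I-z\hat B)=\det(I-z\mathcal C)\,\det\big(I-z(I+\mathcal S)\hat J_+\big)\,\det(I-\mathcal F).\tag{15}$$
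The first two factors do not vanish on $\mathbb D$.

Suppose that $F=z\hat BF\ne0$, and let $\Phi=\mathsf AF$. Then
$$F=z(I-z\mathcal C)^{-1}\mathsf E\hat J\Phi,\qquad \Phi=zZ\hat J_1\mathsf R\Phi .$$
Hence $\mathsf R\Phi$, the vector of block averages of $F(\cdot,1)$, is nonzero and fixed by $\mathcal F$.

### C.3 A ladder factorization

We use the ladder decomposition behind the Wiener–Hopf factorization (Feller, 1971, Ch. XII). Let $\mathcal P$ be the set of words whose prefixes of positive length all have weight above $1$. Let $\mathcal R$ be the set of words whose weight is at most $1$ for the first time at their last step.

The *matrix of a set of words* has as its $(i,j)$ entry the sum of $z^{|\omega|}p(\omega)$ over the words of the set from $i$ to $j$. Let $\Theta$ and $\mathcal F_0$ be the matrices of $\mathcal P$ and $\mathcal R$. Adding one step to a word of $\mathcal P$ gives a word of $\mathcal P$ or of $\mathcal R$, so
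$$\Theta(I-zJ)=I-\mathcal F_0.$$

Call a word of $\mathcal P$ *primitive* if it has positive length and no proper suffix of positive length lies in $\mathcal P$. Every word of $\mathcal P$ of positive length factors uniquely as a word of $\mathcal P$ followed by a primitive word. Hence $\Theta^{-1}=I-\mathcal G$, where $\mathcal G$ is the matrix of the primitive words. By (2), $|(\Theta^{\pm1})_{ij}|\le C\vartheta^{|i-j|}$ on $\mathbb D$.

Define $V=\Theta^{-1}(\mathcal F-\mathcal F_0)$. Then $I-\mathcal F=\Theta(I-zJ-V)$. Items 1 and 2 follow from Lemma 11 and Section C.2.

### C.4 Estimating $V$

The entry $(\mathsf R\Gamma)(i;l,q)$ is the sum of $z^{|\omega|}p(\omega)$ over light words of $\mathcal P$ from $i$ to $l$ with weight $q$. So $\Omega=\Theta^{-1}\mathsf R\Gamma$ satisfies
$$\sum_q|\Omega(i;l,q)|\le C\vartheta^{|i-l|/2}.$$
By (14),
$$V=\Theta^{-1}(z\mathsf R\Gamma\hat J_1-\mathcal F_0)+z\Omega\mathcal S\Gamma\hat J_1+z^2\Omega\mathcal S\hat J_+(Z-\Gamma)\hat J_1.\tag{16}$$

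The first term comes from the words of $\mathcal R$ with a prefix of weight above $T$. By (2), its absolute row sums are $\preceq\varepsilon$ on $\mathbb D$. At $z=1$ they are $O(T^{1-\alpha})=o(\varepsilon)$.

By (12), row $i$ of the other two terms has absolute sum $\preceq\sum_l\vartheta^{|i-l|/2}s(l)+n^{-5}$. With (10), this proves item 3.

For item 4, set $z=1$. The absolute values of the entries of the third term sum to $\preceq r\varepsilon(|s|_1+n^{-4})$, which is $o(r\varepsilon)$. Since $\|f\|_\infty\le\|f'\|$, the first and third terms of (16) fit in the error of item 4. Up to a negligible tail, the second term contributes
$$\sum_{\mathfrak t}S(\mathfrak t)\sum_{i,j}\bar g(i)N_{\mathfrak t}(i,j)f(j),$$
where
$$N_{\mathfrak t}(i,j)=\sum_{q\le T/\mathrm{pre}(\mathfrak t)}\Omega(i;\mathfrak t_-,q)\,(\Gamma\hat J_1)(\mathfrak t_+,\mathfrak t\cdot q;j).$$

The matrix $\Gamma\hat J_1$ is substochastic, because it gives the position at the next visit to $q=1$. So $\sum_{i,j}|N_{\mathfrak t}(i,j)|\le C$. By (13), all but $O(n^{-5})$ of this mass has both $i$ and $j$ within $3\ell$ of $\mathfrak t_-$.

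Replace $\bar g(i)f(j)$ by $\bar g(\mathfrak t_-)f(\mathfrak t_-)$. By Cauchy–Schwarz, the error is at most
$$C(\ell|s|_2+n^{-4})\,r^{-1/2}\|f'\|\|g'\|=o(r\varepsilon)\|f'\|\|g'\|,$$
where we used $r\ge n^\delta$. Integration by parts now gives the formula of item 4, with $\varphi_n(\mathfrak t)=\sum_{i,j}N_{\mathfrak t}(i,j)$.

It remains to evaluate $\varphi_n$ on central types. Let $q_0=(\log n)^{1/4}$. The sum $\sum_{q\le q_0}(\mathsf R\Gamma)(i;l,q)$ differs from $\Theta_{il}$ only through words of $\mathcal P$ with a prefix of weight above $q_0$. Such words have diverging length, so by (2) their total mass over $i$ is $o(1)$. Therefore
$$\sum_i\sum_{q\le q_0}\Omega(i;l,q)=1+o(1),\qquad \sum_i\sum_{q>q_0}|\Omega(i;l,q)|=o(1).$$
A central type survives from every $q\le q_0$, and $\mathfrak t\cdot q\le T/q_0$. From there, by (2) and (13), the chain reaches $q=1$ before being killed with probability at least $1-q_0^{1-\alpha}-O(n^{-5})$. Hence $\varphi_n(\mathfrak t)=1+o(1)$. This completes the proof of Proposition 7. ∎

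## D Convergence of the noise

### D.1 The Gaussian case

Let $\alpha=2$. By (11), walks longer than $k_0$ contribute at most $C\Lambda(2)^{k_0}+o(1)$ to the second moment. For fixed $k_0$, Section B.3 also lets us replace $\varphi_n$ by $1$ and keep only paths.

What remains is $r^{-1/2}\sum_{i\le(r+1)t}Y_i$, where $Y_i=m^{-1/2}\sum X(\gamma)$ is a sum over paths of length in $[1,k_0]$ starting in block $i$. The $Y_i$ are centered, orthogonal and $2k_0$-dependent. Away from the ends, their variance tends to $\sum_{k=1}^{k_0}\Lambda(2)^k$.

Their fourth moments are bounded. Indeed, four paths that use each edge at least twice form at most two components. So $v-e\le2$, and each of the finitely many patterns contributes $O(m^{v-e-2})$.

The central limit theorem for arrays with a fixed range of dependence and bounded fourth moments gives Brownian finite-dimensional limits. Increments have second moment at most $C(|t-t'|+1/r)$, which upgrades this to convergence in $L^2[0,1]$. Finally, let $k_0\to\infty$ and use $\sum_{k\ge1}\Lambda(2)^k=d/(\nu^2-d)$. ∎

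From now on, $\alpha<2$. We follow the classical route to stable limits through clusters of extremes (Davis and Hsing, 1995). We first need to rewrite the centered sums as sums over paths of $G$.

### D.2 Typical heavy words

Let $D(\omega)$ be the least $D$ such that every prefix and every suffix $\omega'$ satisfies $w(\omega')\ge e^{\mathfrak m|\omega'|/2}/D$. Call $\omega$ *regular* if

- $D(\omega)\le(\log n)^{1/8}$,
- its length is at most $\ell-2$, and
- its first letter lies in $[4\ell,r-4\ell]$.

Every subword of $\omega$ has weight at most $D(\omega)^2w(\omega)$. So a regular word with bounded $\tilde w$ is light and central, and it stays light when a step is added at each end.

**Lemma 12.** *Restrict $\rho$ to words with $\tilde w$ in a compact interval of $(0,\infty)$. Then $D$ is tight, and irregular words have mass $o(1)$. The image of $\rho$ under $(i_0/r,\tilde w)$ converges to $dt\,dy/(\mathfrak my)$. For fixed $k$, the first $k$ and last $k$ step weights become independent of this pair and of each other, with the tilted law.*

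*Proof.* Stop the tilted walk at the first prefix that violates the inequality with constant $D_0$. By the law of large numbers, the probability that it ever stops tends to $0$ as $D_0\to\infty$. After stopping, the expected number of visits to the interval is bounded. Reading the increments in reverse order handles suffixes. Thus $D$ is tight.

Lengths above $\ell-2$ are negligible by an exponential Markov inequality, since $\mathfrak m\ell\ge2\log n$. Starting points near the ends have mass $O(\ell/r)$.

By Assumption 2, $\log\mathsf w$ is non-arithmetic. Blackwell's theorem (Feller, 1971, Ch. XI) then says that the expected number of visits of the tilted walk to $[x,x+u]$ tends to $u/\mathfrak m$ as $x\to\infty$. Apply it to the middle of the word, after fixing the first and last $k$ steps. ∎

### D.3 Removing the centering

Let $\varphi$ be a bounded function of the type, extended by zero outside the light words with length in $[1,\ell]$. Define
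$$\mathsf P_-\varphi(\omega)=\sum_ep(e)\varphi(e\omega),\qquad \mathsf P_+\varphi(\omega)=\sum_ep(e)\varphi(\omega e),$$
where $e$ runs over the one-step words that can be attached. Put $\varphi^\sharp=(I-\mathsf P_-)(I-\mathsf P_+)\varphi$. This is again a bounded function of the type, supported on light words of length at most $\ell$. By telescoping,
$$\sum_{\omega',\omega''}p(\omega')p(\omega'')\varphi^\sharp(\omega'\omega\omega'')=\varphi(\omega).\tag{17}$$

**Lemma 13.** *Let $\varphi_t=\varphi\,\mathbf 1\{i_0\le(r+1)t\}$. Uniformly in $t$,*
$$L_n[\varphi](t)=\sum_{\text{paths }\gamma\subset G}\tilde w(\gamma)\varphi_t^\sharp(\gamma)-\sum_\omega\rho(\omega)\tilde w(\omega)^{1-\alpha}\varphi_t^\sharp(\omega)+o_{\mathbf P}(1).$$

*Proof.* Work on the good event. By Lemma 10(c), we may extend the first sum to all walks of $G$, at a cost $\preceq r\varepsilon$. In each step of this sum, write $B=\underline B+\mathbf E[B]$ and expand.

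The terms without a centered step give the second sum, because $p/(r\varepsilon)=\rho\tilde w^{1-\alpha}$. By (17), the terms with one maximal run of centered steps give $L_n[\varphi](t)$.

The blocks of $\mathbf E[B]$ are constant matrices, so the terms with $l\ge2$ runs factor over their runs. Group them by the types of the runs. The stretches before, between and after the runs each have total $p$-mass at most $\ell+1$. These terms therefore sum to at most
$$\frac C{r\varepsilon}\sum_{l\ge2}(\ell+1)^{l+1}|s|_1|s|_\infty^{l-1}\preceq r^{3/2}\varepsilon.\qquad∎$$

Fix $0<y_0<y_1$ and let $\chi=\mathbf 1_{[y_0,y_1)}$. The difference $L_n[\varphi_n]-L_n[\chi(\tilde w)]$ has three parts.

- The part with $\tilde w<y_0$ has second moment at most $Cy_0^{2-\alpha}+o(1)$, by (3) and (11).
- The part with $y_0\le\tilde w<y_1$ has second moment $o(1)$, by (11) and Lemma 12.
- For the part with $\tilde w\ge y_1$, apply Lemma 13. Here $\varphi_t^\sharp$ is supported on $\tilde w\ge e^{-2\beta}y_1$. By (3) and (4), this part is bounded, uniformly in $t$, by a variable of mean at most $Cy_1^{1-\alpha}$, plus $o_{\mathbf P}(1)$.

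It therefore suffices to find the limit of $L_n[\chi(\tilde w)]$, and then to let $y_0\to0$ and $y_1\to\infty$.

Put $\mathsf Pf(y)=\mathbf E[f(y\mathsf w)]$ and $\chi^\sharp=(I-\mathsf P)^2\chi$, which has compact support in $(0,\infty)$. For $\varphi=\chi(\tilde w)$ and a regular word, we have
$$\varphi_t^\sharp=\chi^\sharp(\tilde w)\mathbf 1\{i_0\le(r+1)t\},$$
except for a set of $t$ of measure $O(1/r)$. By Lemmas 12 and 13,
$$L_n[\chi(\tilde w)](t)=\sum_{\sigma(\gamma_0)\le(r+1)t}\tilde w(\gamma)\chi^\sharp(\tilde w(\gamma))-t\int y\chi^\sharp(y)\frac{dy}{\mathfrak my^{1+\alpha}}+o_{\mathbf P}(1)\tag{18}$$
in $L^2[0,1]$. The sum is over paths of $G$ of length at most $\ell$.

### D.4 Clusters of heavy paths

Let $\mathscr T$ be the Galton–Watson tree in which each vertex has independent $\mathrm{Poi}(a)$, $\mathrm{Poi}(c)$ and $\mathrm{Poi}(b)$ numbers of children. They are attached by edges of weight $e^{-\beta}/\nu$, $1/\nu$ and $e^\beta/\nu$, respectively. Let $w(v)$ be the product of the weights from the root to $v$.

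Take independent copies $\mathscr T_0,\mathscr T_1,\dots$ of this tree. Independently, let $\xi_j^{-1}$ be the product of the first $j$ terms of an independent sequence of tilted step weights. Define a multiset and a weight by
$$\mathcal D=\{\xi_jw(v):j\ge0,\ v\in\mathscr T_j\},\qquad \varpi=\frac{\mathbf 1\{\max\mathcal D=1\}}{\#\{x\in\mathcal D:x=1\}}.$$
Fix $\alpha'\in(1,\alpha)$, so that $\Lambda(\alpha')<1$. Since $\xi_j$ decays exponentially, $\sum_{x\in\mathcal D}x^{\alpha'}$ is finite almost surely.

Let primes denote an independent copy of these random objects, and set
$$\Pi=\frac{dy}{\mathfrak my^{1+\alpha}}\otimes\varpi\varpi'\,d\mathbf P .$$

**Lemma 14.** *Consider the points $(\sigma(\gamma_0)/r,\tilde w(\gamma))$, over paths of $G$ of length at most $\ell$. On each set $[0,1]\times[\epsilon,\infty)$ with $\epsilon>0$, they converge in law to the points*
$$(t,yxx'),\qquad x\in\mathcal D,\ x'\in\mathcal D',$$
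*where $(t,y,\mathcal D,\mathcal D')$ runs over a Poisson process of intensity $dt\otimes\Pi$. The limit has mean measure $dt\,dy/(\mathfrak my^{1+\alpha})$.*

*Proof.* Call a path *large* if its length is at most $\ell$ and $\tilde w\ge\epsilon$. By (3), (4) and Lemma 12, the mean measure of the large paths converges to $dt\,dy/(\mathfrak my^{1+\alpha})$.

Divide $[r]$ into intervals of about $\ell^2$ blocks. The expected number of large paths that come within $\ell$ blocks of a division point is $o(1)$. The collections of large paths inside different intervals are independent, and each is nonempty with probability $O(\ell^2/r)$.

Condition on $\gamma\subset G$ for one large path $\gamma$, which amounts to adding $\gamma$ to $G$. By Lemma 12, we may assume that $\gamma$ is regular and that $D(\gamma)$ and $\tilde w(\gamma)$ are bounded. We classify the large paths in its interval by the number of maximal stretches they share with $\gamma$. A stretch may be a single node.

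*No stretch.* The expected number of such paths is $O(\ell^2/r)$.

*At least two stretches.* Each stretch has weight at most $T$, and there are $O(\ell^2)$ choices for it. Consecutive stretches are joined by a path with prescribed endpoints that uses no edge of $\gamma$. These connecting paths have expected total weight at most $\ell/m$, because the entries of $\mathbf E[B]^k$ are at most $1/m$. The initial and final portions each have expected total weight at most $\ell+1$. The expected total weight in this class is therefore at most
$$\sum_{l\ge1}\ell^{O(l)}T(T/m)^l=o(n^{1/\alpha}).$$
So w.h.p. the class contains no large path.

*One stretch.* Suppose that the stretch omits the first $i$ and the last $j$ steps of $\gamma$, and that the path has $k$ steps before the stretch and $k'$ after it. By Markov's inequality with exponent $\alpha'$, the expected number of such large paths is at most
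$$Ce^{-\mathfrak m(i+j)/2}\Lambda(\alpha')^{k+k'}.$$
This is summable, so up to a small error we may keep $i,j,k,k'$ bounded.

Explore backward from the first nodes of $\gamma$ and forward from its last nodes, to a bounded depth, without using the edges of $\gamma$. These neighborhoods converge in total variation to independent copies of $\mathscr T$. The backward and forward offspring laws coincide: a node has asymptotically $\mathrm{Poi}(a)$ in-neighbors in the previous block, through edges of weight $e^{-\beta}/\nu$, and likewise for the other two kinds of edge.

With Lemma 12, this shows that the weights of the large paths in the interval converge to $\{yxx'\}\cap[\epsilon,\infty)$, where $y$ is the limit of $\tilde w(\gamma)$. The ratios $xx'$ can be coupled to agree exactly, so ties are preserved.

Now count each nonempty interval once, by summing over its heaviest paths and dividing by their number. In the limit, this inserts the factor $\varpi\varpi'$. Hence the intensity of nonempty collections converges to $dt\otimes\Pi$ on $\{y\ge\epsilon\}$. The collections are independent and individually rare, so they converge to the Poisson process with this intensity.

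Finally, we have shown that the total number of large paths is tight under its size-biased law. It is therefore uniformly integrable, and the mean measures pass to the limit. ∎

In particular, $\mathbf E[\varpi]>0$. By (18), $L_n[\chi(\tilde w)]$ converges in law to the compensated Poisson integral, over $[0,t]$, of
$$\mathcal J_\chi=\sum_{x\in\mathcal D,\ x'\in\mathcal D'}yxx'\,\chi^\sharp(yxx').$$
This function is linear in $\chi$, and it satisfies
$$\int\mathcal J_\chi^2\,d\Pi\le Cy_1^{2-\alpha},\qquad \int|\mathcal J_\chi|\,d\Pi\le Cy_0^{1-\alpha}.\tag{19}$$
The first bound follows from (11) and Fatou's lemma, and the second from the mean measure in Lemma 14.

Split $\chi$ at the point $1$. By (19), the lower part of $\mathcal J_\chi$ is Cauchy in $L^2(\Pi)$ as $y_0\to0$, and the upper part is Cauchy in $L^1(\Pi)$ as $y_1\to\infty$. So $\mathcal J_\chi$ has a limit $\mathcal J\in L^1(\Pi)+L^2(\Pi)$. It follows that $L_n[\varphi_n]$ converges in law to the compensated Poisson integral of $\mathcal J$.

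### D.5 The martingale limit and the size of a jump

For a finitely supported function $f$ on the countable set of possible weights, put
$$\Xi f=\sum_{v\in\mathscr T}w(v)\,(f-\mathsf Pf)(w(v)).$$
Regrouping the terms gives
$$\Xi f=f(1)+\sum_{v\in\mathscr T}\Big[\sum_{v'\text{ child of }v}w(v')f(w(v'))-w(v)\,\mathsf Pf(w(v))\Big].\tag{20}$$
In breadth-first order, the brackets are martingale differences. Each is a linear combination of three centered Poisson variables. Since $1<\alpha'<2$, Burkholder's inequality bounds the $\alpha'$-th moment of their sum by a constant times the sum of their $\alpha'$-th moments. Hence
$$\mathbf E|\Xi f|^{\alpha'}\le C\int|f|^{\alpha'}d\mu,\qquad \mu=\mathbf E\sum_vw(v)^{\alpha'}\delta_{w(v)}.$$
The measure $\mu$ is finite, so $\Xi$ extends continuously to $L^{\alpha'}(\mu)$, which contains the constants. By (20),
$$\Xi1=W:=\lim_k\sum_{|v|=k}w(v).$$
This is the martingale limit of Biggins (1977). It is nonnegative and has mean $1$.

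Apply the moment bound in each variable in turn. By Fubini's theorem, for two independent trees, $\Xi\otimes\Xi'$ is bounded from $L^{\alpha'}(\mu\otimes\mu)$ to $L^{\alpha'}(\mathbf P)$. It sends $1$ to $WW'$.

Let $\Xi_j$ and $W_j$ be associated with $\mathscr T_j$, and put $F_{ij}(x,x')=\chi(y\xi_j\xi_i'xx')$. Since $\chi^\sharp=(I-\mathsf P)^2\chi$,
$$\mathcal J_\chi=\sum_{i,j\ge0}y\,\xi_j\xi'_i\,(\Xi_j\otimes\Xi'_i)F_{ij}.$$
All the sums involved have finitely many nonzero terms, almost surely.

As $y_0\to0$ and $y_1\to\infty$, each $F_{ij}$ tends to $1$ boundedly. Condition on the summable sequences $\xi$ and $\xi'$, and use dominated convergence in $L^{\alpha'}$. This identifies the limit:
$$\mathcal J=y\,\mathcal W\mathcal W',\qquad \mathcal W=\sum_{j\ge0}\xi_jW_j .$$
The $W_j$ are independent copies of $W$, which is positive with positive probability. So $\mathcal W>0$ almost surely.

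The image of $\Pi$ under $\mathcal J$ is therefore $C_*y^{-1-\alpha}\mathbf 1_{y>0}\,dy$, with
$$C_*=\frac{\big(\mathbf E[\varpi\,\mathcal W^\alpha]\big)^2}{\Lambda'(\alpha)}.\tag{21}$$
This constant is positive because $\mathbf E[\varpi]>0$. It is finite because $\mathcal J\in L^1(\Pi)+L^2(\Pi)$ forces $\Pi(\mathcal J>1)<\infty$. The compensated Poisson integral of $\mathcal J$ is thus the stable process $L$ of Definition 2. This proves Proposition 8. ∎
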